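# Cluster Trees on Manifolds in Unknown Clutter

Claude

*Autonomous unpublished manuscript*

> We determine how many samples are needed to recover the cluster tree of a density on an unknown $d$-dimensional manifold when the data are mixed with clutter of unknown distribution. The clutter gives mass $O(r^{d+\gamma})$ to every ball of radius $r$, where $0<\gamma\le 1$ and $d\ge2$. For clusters separated by a relative density gap $\epsilon$, the analysis of Balakrishnan et al. [1] shows that robust single linkage succeeds with $O(\epsilon^{-2-d/\gamma}\log(1/\epsilon))$ samples. We prove that no tuning of that algorithm improves this bound by more than a constant factor. We then show that the minimax sample complexity is of order $\epsilon^{-2}+\epsilon^{-(d+\gamma)/(3\gamma)}$, with no logarithmic gap. The optimal estimator uses close pairs of observations to measure clutter that lies too near the manifold to be removed.

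## 1 Introduction

Let $f$ be a density on a $d$-dimensional manifold $M\subset\mathbb R^D$. The connected components of its upper level sets form a hierarchy, the *cluster tree*. Balakrishnan, Narayanan, Rinaldo, Singh and Wasserman [1] showed that robust single linkage (RSL) recovers this tree without knowing $M$, even when the sample is mixed with uniform clutter. They left open the minimax rate, and asked how much spatial adaptivity can gain when $M$ is unknown.

Uniformity plays almost no role in their clutter theorem. The algorithm never uses the clutter distribution, and the proof uses only an upper bound on the clutter mass of a ball. The theorem therefore covers any clutter that gives mass $O(r^{d+\gamma})$ to balls of radius $r$. A bounded clutter density corresponds to $\gamma=D-d$. The clutter condition is the binding one in their theorem when $\gamma\le1$. We answer both questions for this clutter model, throughout that range.

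The following heuristic explains the answer. Clutter within distance $w$ of $M$ can have mass $w^\gamma$, so it can fill a valley of depth $\epsilon$ when $w=\epsilon^{1/\gamma}$. With $h=n^{-1/d}$, the sample locates $M$ to within $h^2$ and its tangent planes to within $h$. If $w\ll h^2$, this clutter cannot be removed. However, two points with normal separation $w$ and tangential separation well below $w/h$ cannot both lie on $M$. About $n^2(w/h)^d=n^3w^d$ pairs are that close, and a fraction $\epsilon$ of them involve the offending clutter. Its mass therefore becomes measurable when $\epsilon n^3w^d\asymp1$.

### 1.1 Contributions

1. We give a spatially adaptive estimator that needs $O(\epsilon^{-2}+\epsilon^{-(d+\gamma)/(3\gamma)})$ samples, with constants independent of $D$ (Theorem 4).
2. We prove a matching lower bound for all estimators (Theorem 10). A known manifold allows $\epsilon^{-2}$ samples up to a logarithm, so not knowing it has a polynomial cost exactly when $\gamma<d/5$.
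3. We construct one distribution on which every RSL algorithm needs order $\epsilon^{-2-d/\gamma}\log(1/\epsilon)$ samples (Theorem 12). This matches the bound of [1], including the logarithm.

For a hypersurface in clutter of bounded density, the exponent of $1/\epsilon$ is thus $d+2$ for RSL and $\max\{2,(d+1)/3\}$ for the best estimator.

### 1.2 Related Work

Hartigan [2] formalized consistency for the cluster tree. Chaudhuri and Dasgupta [3] introduced RSL and proved nearly matching bounds for full-dimensional densities; see also [4, 5]. Our reduction from clustering to testing is modeled on theirs. Level sets, densities and volume measures on unknown manifolds are estimated in [6, 7, 8], without clutter. The RSL lower bound in [1] is an informal sketch based on curvature. Ours uses clutter and a flat piece of manifold.

Uniform clutter has been studied for manifold estimation [9, 10], for detection [11], and for clustering well-separated surfaces [12]. The slabs of size $h\times h^2$ in our first step come from this literature, particularly [9, 10, 11]. Counting points in such slabs leaves a bias of order $n^{-2\gamma/d}$, which we must reduce. To our knowledge, [1] gives the best previous guarantee in our model, and no lower bound was known in which the clutter affects the exponent of $\epsilon$.

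Close pairs are an established tool for variance estimation under random design [13], and Dobriban et al. [14] use them in a two-scale estimator. Our lower bound hides an atom under smooth noise, an idea from atomic deconvolution [15]. Here the role of the noise is played by the unknown manifold.

## 2 Background and Assumptions

Write $B(y,r)$ for a closed Euclidean ball and $v_d$ for the volume of the unit ball of $\mathbb R^d$. Fix $d\ge2$, $\gamma\in(0,1]$, $\pi_0\in(0,1)$, $\delta\in(0,1/3]$ and positive numbers $\tau,\sigma,\lambda,K,\Gamma$. Put $s=d+\gamma$. Constants may depend on these parameters. They do not depend on $D>d$, $n$, $\epsilon$ or the distribution.

**Definition 1.** The class $\mathcal Q$ consists of the mixtures $Q=\pi P+(1-\pi)U$ with $\pi\ge\pi_0$ such that:

1. $P$ has a density $f\le\Gamma$ with respect to volume on a smooth compact $d$-manifold $M\subset\mathbb R^D$ without boundary. The volume of $M$ is at most $\Gamma$ and its reach is at least $\tau$, so its condition number is at most $1/\tau$.
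2. The clutter $\nu=(1-\pi)U$ satisfies
$$\nu(B(y,r))\le Kr^{s}\qquad\text{for all }y\in\mathbb R^D,\ r>0.\tag{1}$$

We observe an i.i.d. sample $\mathbf Y$ of size $n$ from $Q$, and write $F=\pi f$. Since $s>d$, we have $\nu(M)=0$. For $Z\subset M$, let $Z_\sigma$ be the set of points of $M$ within Euclidean distance $\sigma$ of $Z$.

**Definition 2.** Let $0<\epsilon\le1/2$. Path-connected sets $A,A'\subset M$ are *$(\sigma,\epsilon)$ separated* if some $S\subset M$ meets every path in $M$ from $A$ to $A'$ and
$$\sup_{S_\sigma}f<(1-\epsilon)\inf_{A_\sigma\cup A'_\sigma}f .$$
An estimator returns subsets of $\mathbf Y$, called clusters, any two of which are nested or disjoint. It *succeeds* if, for every such pair with $\inf_{A_\sigma\cup A'_\sigma}f\ge\lambda$, there are disjoint clusters containing $A\cap\mathbf Y$ and $A'\cap\mathbf Y$.

Let $n^*(\epsilon)$ be the least $n_0$ such that, for every $n\ge n_0$, some estimator succeeds with probability at least $1-\delta$ under every $Q\in\mathcal Q$.

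Let $r_k(y)$ be the radius of the smallest ball about $y$ containing $k$ observations. The graph $G_{r,R}$ has vertices $\{Y_i:r_k(Y_i)\le r\}$ and joins those at distance at most $R$. An *RSL algorithm* fixes $k$ and a nondecreasing function $R(r)$, and returns the components of all the graphs $G_{r,R(r)}$.

**Theorem 3** ([1, Theorem 14]). *An RSL algorithm with $k\asymp\epsilon^{-2}\log n$ succeeds with probability at least $1-\delta$, provided $r=(k/n)^{1/d}$ satisfies $r\le c\epsilon$ and $r^{s-d}\le c\epsilon$. Hence $n\ge C\epsilon^{-2-d/\gamma}\log(1/\epsilon)$ suffices.*

This is stated in [1] for uniform $U$ and $s=D$, but its proof uses only (1). We quote it for comparison and do not use it in our proofs.

We use three standard facts about reach [16, 17].

- **(G1)** In a ball of radius $c\tau$ about $y\in M$, the manifold is a graph over $T_yM$ with second derivative at most $C/\tau$. Also $\operatorname{dist}(y'-y,T_yM)\le|y'-y|^2/(2\tau)$ for $y'\in M$. In particular, small balls in $M$ have volume of order $r^d$.
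- **(G2)** The nearest-point projection onto $M$ is continuous on the open $\tau$-neighborhood of $M$.
- **(G3)** If $\Phi$ is a diffeomorphism of the ambient space, the reach of $\Phi(M)$ is bounded below in terms of $\tau$ and the Lipschitz constants of $\Phi$, $\Phi^{-1}$ and $D\Phi$ [16, Theorem 4.19].

## 3 Clustering in Unknown Clutter

**Theorem 4.** *The estimator in Figure 1 succeeds with probability at least $1-\delta$ under every $Q\in\mathcal Q$, provided*
$$n\ge C\left(\epsilon^{-2}+\epsilon^{-(d+\gamma)/(3\gamma)}\right).$$

Two remarks precede the construction.

1. The estimator uses the fixed parameters, but not $\epsilon$, $M$ or $U$. If $M$ were known, one could discard all points off $M$ and apply [1, Theorem 12], which needs $O(\epsilon^{-2}\log(1/\epsilon))$ samples.
2. Condition (1) implies the same condition for smaller $s$, with constant $\max(K,1)$. The two exponents in the theorem agree at $\gamma=d/5$. In proving it, we may therefore assume $\gamma\le\min(1,d/5)$. We may also assume that $n$ is large.

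Let $m,\kappa,c_0$ be the constants of Lemma 5 below, and set
$$h=\Big(\frac mn\Big)^{1/d},\qquad w=n^{-3/s},\qquad \ell=\frac{w}{8\kappa h},\qquad e_n=w^\gamma,\qquad \rho=\frac{\min(\sigma,\tau)}{20}.$$
Then
$$h^3\ll w\ll h^2\ll\ell\ll h,\qquad h^{4\gamma}+h\ell+n^{-1/2}\le Ce_n,\qquad n^2\ell^de_n\asymp1.\tag{2}$$

A point $p$ and orthonormal vectors $b_1,\dots,b_d$ give coordinates $y=p+x+z$, with $x$ in the span of the $b_i$ and $z$ orthogonal to it. Put $b_0=0$. We call this frame a *plate* with center $p$ if each of the $d+1$ *markers*
$$\{(x,z):|x-hb_i|\le h/(10d),\ |z|\le2h^2/\tau\},\qquad 0\le i\le d,$$
contains at least $m_0=\lceil d/\gamma\rceil+2$ points from the first half of the sample. The plate's slab and weight are
$$V=\{|x|\le h,\ |z|\le\kappa h^2\},\qquad \psi(x)=(1-|x|^2/h^2)_+^2 .$$

For $y=(x,z)$ and $y'=(x',z')$, write $a=|x-x'|$ and $b=|z-z'|$. With $t(b)=\ell(b/w)^{1/4}$, define
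$$W_1(y,y')=\frac d2\min\Big(\frac ba,\kappa h\Big)^2\,\frac{\mathbb 1\{0<a\le\ell\}}{v_d\ell^d},\qquad W_2(y,y')=\frac{\mathbb 1\{b\ge w,\ a\le t(b)\}}{2v_d\,t(b)^d}.$$
The kernel $W_1$ measures the excess area of $M$ over the plate. The kernel $W_2$ measures the clutter in the slab.

> **Figure 1: The pair-corrected estimator.**
>
> 1. Choose a maximal family of plates with centers more than $4h$ apart. Choose a maximal set $\mathcal Z$ of these centers that are more than $\rho$ apart. The *group* of $\zeta\in\mathcal Z$ consists of the chosen plates centered in $B(\zeta,3\rho)$.
> 2. Let $Y_1,\dots,Y_N$ be the second half of the sample. Summing over the slabs $V$ of the group, each in its own coordinates, compute
> $$T_0=\sum_V\int\psi^2dx,\qquad T_1=\frac1N\sum_V\sum_{Y_i\in V}\psi(x_i)^2,$$
> $$T_2=\frac1{N(N-1)}\sum_V\sum_{\substack{Y_i,Y_j\in V\\ i\ne j}}\psi(x_i)\psi(x_j)\,(W_1+W_2)(Y_i,Y_j).$$
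> 3. Put $\hat F(\zeta)=T_1/T_0-T_2/T_1$. If $T_1=0$ or the group has fewer than $c_0n$ plates, put $\hat F(\zeta)=0$.
> 4. For $\theta>0$, let $O_\theta$ be the union of the open balls of radius $3\rho$ about those $\zeta$ with $\hat F(\zeta)\ge\theta$. Return the intersections of $\mathbf Y$ with the components of all the sets $O_\theta$.

### 3.1 Technical results

The first lemma says that clutter cannot create a false plate. Its proof is in Section 6.1.

**Lemma 5 (Plates).** *There are constants $m,\kappa,c_0$ such that the following hold with probability $1-o(1)$, uniformly over $\mathcal Q$.*

*(a) For every plate there is a function $u$ on $\{|x|\le2h\}$ with $|u|\le\kappa h^2$, $\|Du\|\le\kappa h$ and $\|D^2u\|\le\kappa$, whose graph over $\{|x|\le h\}$ is $M\cap V$.*

*(b) If $y\in M$ and $f\ge\lambda$ on $M\cap B(y,\sigma)$, then at least $c_0n$ chosen plates are centered in $B(y,\rho)$.*

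From now on we condition on a first half for which this holds. The chosen slabs are disjoint. By (G1) and the volume bound there are at most $Cn$ of them, and $|\mathcal Z|\le C$.

Fix a plate. Let $J=\det(I+Du^\top Du)^{1/2}$ be the area element, and let $H(y)=|z-u(x)|$ be the height of $y$ above the graph. For $w\le b\le2\kappa h^2$,
$$\kappa h\,t(b)=\frac b8\Big(\frac wb\Big)^{3/4},\qquad \frac{t(b)}h\le\frac14\Big(\frac wb\Big)^{3/4}.\tag{3}$$
Two points of $M\cap V$ satisfy $b\le\kappa ha$, so $W_2$ vanishes on such pairs.

**Lemma 6 (Clutter mass).** *We have*
$$\nu(V)\le Ch^{d+2\gamma},\qquad \int_V\min\{1,(w/H)^{3/2}\}\,d\nu\le Ch^de_n.$$
*Moreover, for every $y\in V$, integrating over $y'\in V$,*
$$\int W_1\,d\nu\le Ch^{2+2\gamma},\quad \int W_2\,d\nu\le Ch^{2\gamma},\quad \int\frac{a^2}{h^2}W_2\,d\nu\le Ce_n,\quad \int W_2^2\,d\nu\le \frac{Ce_n}{\ell^{d}}.$$

*Proof.* For $v\le r$, the set $\{y':a\le r,\ b\le v\}$ is covered by $C(r/v)^d$ balls of radius $2v$. By (1), its clutter mass is at most $Cr^dv^\gamma$. This gives the bounds on $\nu(V)$ and $\int W_1\,d\nu$.

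Covering the graph of $u$ in the same way gives $\nu\{y\in V:H\le v\}\le Ch^dv^\gamma$. Summing over $v=2^jw$, $j\ge0$, gives the second claim, because $\gamma<3/2$.

For the last three bounds, split into ranges $v\le b<2v$ with $v=2^jw\le2\kappa h^2$. By (2), $2v\le\ell\le t(v)$. On each range $W_2\le Ct(v)^{-d}$, and its support has clutter mass at most $Ct(v)^dv^\gamma$. Using (3), the three integrals are at most constant multiples of
$$\sum_v v^\gamma,\qquad \sum_v v^\gamma(w/v)^{3/2},\qquad \ell^{-d}\sum_v v^\gamma(w/v)^{d/4}.$$
The first sum is dominated by its last term. The other two are dominated by their first terms, since $\gamma<\min(3/2,d/4)$. ∎

The next lemma, proved in Section 6.2, shows that the kernels are correctly normalized whatever $u$ is.

**Lemma 7 (Calibration).** *Let $y=(x,z)\in V$, and integrate over $y'=(x',u(x'))$ with $|x'|\le h$. Then $\int W_2\,dx'\le C$ and*
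$$\int W_2\,\psi(x')\,dx'=\tfrac12\psi(x)+O\big(\min\{1,(w/H(y))^{3/2}\}\big).\tag{4}$$
*If $y\in M$, then also*
$$\int W_1\,\psi(x')\,dx'=\psi(x)(J(x)-1)+O(e_n).\tag{5}$$

### 3.2 Estimating the density

We regard $F$ on $M\cap V$ as a function of $x$. A prime denotes evaluation at the second point of a pair.

**Lemma 8 (Bias).** *For every plate and every $\alpha\in[0,\Gamma]$,*
$$\iint_{V^2}\psi\psi'(W_1+W_2)\,dQ\,dQ=\alpha^2\!\int\psi^2(J-1)\,dx+\alpha\!\int_V\psi^2d\nu+O\Big(h^{2\gamma}\!\int\psi^2|F-\alpha|\,dx+h^de_n\Big).$$

*Proof.* On $V$, the measure $Q$ is the sum of $\nu$ and the signal $q\,dx$, where $q=FJ$. We have $q\le C$ and $|q-\alpha|\le|F-\alpha|+Ch^2$. We treat the types of pairs in turn.

*Two signal points.* Only $W_1$ contributes. We have
$$|qq'-\alpha^2|\le C(|F-\alpha|+|F'-\alpha|+h^2).$$
By symmetry and (5), replacing $qq'$ by $\alpha^2$ costs $O(h^2\int\psi^2|F-\alpha|+h^de_n)$. After this replacement, (5) gives the first main term.

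*Negligible terms.* Consider $W_1$ on pairs with at least one clutter point, and $W_2$ on pairs of clutter points. By Lemma 6 and $Q(V)\le Ch^d$, these contribute $O(h^{d+2+2\gamma}+h^{d+4\gamma})=O(h^de_n)$.

*One signal point and one clutter point, with $W_2$.* Since $\psi$ is $C/h$-Lipschitz, $\psi\psi'\le2\psi^2+Ca^2/h^2$. Integrating over the clutter point first, Lemma 6 shows that replacing $q$ by $\alpha$ costs at most
$$C\int_{|x|\le h}|q-\alpha|\,(h^{2\gamma}\psi^2+e_n)\,dx,$$
which is within the stated error. After this replacement, integrate over the signal point using (4). The two orders of the pair together give $\alpha\int_V\psi^2d\nu$, with error $O(h^de_n)$ by Lemma 6. ∎

The error term containing $|F-\alpha|$ need not be of order $e_n$, because $F$ has no smoothness. It is harmless because we only need the estimate to lie between the local extremes of $F$.

**Lemma 9 (Local estimates).** *With conditional probability at least $1-\delta/2$, the following holds for every group with at least $c_0n$ plates. Let $F_-$ and $F_+$ be the infimum and supremum of $F$ over the part of $M$ in its slabs. Then*
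$$\hat F\le\max\{F_++Ce_n,\ \tfrac23\pi_0\lambda\},\qquad\text{and}\qquad \hat F\ge F_--Ce_n\ \text{ if }F_-\ge\pi_0\lambda .$$

*Proof.* For such a group $T_0\asymp1$. Let $\langle\cdot\rangle$ denote the average over its plates with respect to $\psi^2J\,dx$. Put $\alpha=\langle F\rangle$, $\omega=\langle|F-\alpha|\rangle$ and
$$E=\sum_V\Big(\alpha\int\psi^2(J-1)\,dx+\int_V\psi^2d\nu\Big)=O(h^{2\gamma}).$$
Then $\mathbb ET_1=\alpha T_0+E$. By Lemma 8, $\mathbb ET_2=\alpha E+O(h^{2\gamma}\omega+e_n)$.

Clearly $\operatorname{Var}T_1\le C/n$. By Lemmas 6 and 7, $\int_V(W_1+W_2)(y,\cdot)\,dQ\le C$ for all $y\in V$. Since $W_2$ vanishes unless one point is clutter,
$$\iint_{V^2}(W_1+W_2)^2\,dQ\,dQ\le C\,Q(V)\,\ell^{-d}(h^4+e_n).$$
The variance formula for U-statistics and (2) now give
$$\operatorname{Var}T_2\le \frac Cn+\frac{Ce_n}{n^2\ell^d}\le Ce_n^2 .$$
There are at most $C$ groups. By Chebyshev's inequality, with probability at least $1-\delta/2$, every $T_1$ and $T_2$ is within $Ce_n$ of its mean.

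If $\alpha<\pi_0\lambda/2$, then $\hat F\le T_1/T_0\le\frac23\pi_0\lambda$. Otherwise
$$\hat F=\alpha+\frac E{T_0}-\frac{\alpha E}{\alpha T_0+E}+O(h^{2\gamma}\omega+e_n)=\alpha+O(h^{2\gamma}\omega+e_n),$$
because $E^2=O(e_n)$. Finally,
$$\omega=2\langle(F-\alpha)_+\rangle=2\langle(\alpha-F)_+\rangle\le2\min(F_+-\alpha,\ \alpha-F_-).$$
For large $n$, the term $O(h^{2\gamma}\omega)$ therefore cannot move $\alpha$ outside $[F_-,F_+]$. ∎

### 3.3 Separation and Connectedness

*Proof of Theorem 4.* Assume the events of Lemmas 5 and 9. Let $A,A',S$ be as in Definition 2. Put
$$\Lambda=\inf_{A_\sigma\cup A'_\sigma}F\ge\pi_0\lambda,\qquad \theta=(1-\epsilon/2)\Lambda.$$
Since $e_n=n^{-3\gamma/s}$, the assumption on $n$ makes the error $Ce_n$ in Lemma 9 smaller than $\epsilon\Lambda/2$.

*Connectedness.* Let $y\in A\cup A'$. By Lemma 5(b), some $\zeta\in\mathcal Z$ is within $2\rho$ of $y$, and its group has at least $c_0n$ plates. Their slabs lie in $B(y,6\rho)$, so $\hat F(\zeta)\ge\theta$ and $y\in O_\theta$. Each of $A$ and $A'$ therefore lies in one component of $O_\theta$.

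*Separation.* Suppose a path in $O_\theta$ joins $A$ to $A'$. It stays within $4\rho<\tau$ of $M$. By (G2) it projects to a path in $M$, which meets $S$. Hence some $\zeta$ with $\hat F(\zeta)\ge\theta$ is within $7\rho$ of $S$. The slabs of its group are within $11\rho<\sigma$ of $S$, so $F_+\le(1-\epsilon)\Lambda$. Lemma 9 then gives $\hat F(\zeta)<\theta$, a contradiction. ∎

## 4 A lower bound instance for all estimators

In this section and the next, we assume that $\tau,\sigma,\lambda$ and $1/\Gamma$ are below a constant depending only on $d$, so that $\mathcal Q$ contains our instances. The values of $K>0$ and $\pi_0<1$ are arbitrary.

**Theorem 10.** *For all sufficiently small $\epsilon$,*
$$n^*(\epsilon)\ge c\left(\epsilon^{-2}+\epsilon^{-(d+\gamma)/(3\gamma)}\right).$$

It suffices to work in $\mathbb R^{d+1}$. Put $L=100d$ and $\Omega=[-L,L]\times[-1,1]^{d-1}$. Fix a smooth closed hypersurface $M_0$ whose intersection with $[-2L,2L]^{d+1}$ is $[-2L,2L]^d\times\{0\}$. In this section $h=n^{-1/d}$, and $n\to\infty$ as $\epsilon\to0$.

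**The manifold.** Let $\chi$ be smooth, equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$. Put $t_j=2^{-j}h$. For $0\le j\le j_0$, let $p$ range over the points of $(t_j/(4\sqrt d))\mathbb Z^d$ within distance $1$ of $\Omega$. Define
$$g(x)=\sum_{j,p}2^{-j/4}\,t_j^2\,(\chi\,\Theta_{j,p})\Big(\frac{x-p}{t_j}\Big).$$
Each $\Theta_{j,p}$ is a random affine function on $\mathbb R^d$. All coefficients are independent, with a fixed $C^\infty$ density supported in $[-1,1]$. The integer $j_0$ is chosen below.

The supports at each level have bounded overlap. Hence $|g|\le Ch^2$, $|\nabla g|\le Ch$ and $\|\nabla^2g\|\le C$, with $C$ depending only on $d$. Replace the flat part of $M_0$ by the graph of $g$. By (G3), the resulting smooth manifold $M_g$ has reach bounded below in terms of $d$. Write $J_g=(1+|\nabla g|^2)^{1/2}$.

**The clutter.** Fix a bounded function $G$ supported in $[-1,1]$, with $\int G=1$ and $\int z^kG(z)\,dz=0$ for $1\le k\le d$. Let $G_w^+$ and $G_w^-$ be the positive and negative parts of the measure $w^{-1}G(z/w)\,dz$. Define probability measures
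$$\mu_0=\frac{\delta_0+2\epsilon G_w^-}{Z},\qquad \mu_1=\frac{(1-2\epsilon)\delta_0+2\epsilon G_w^+}{Z},\qquad Z=1+2\epsilon G_w^-(\mathbb R).$$
Their difference is supported in $[-w,w]$, has total variation $O(\epsilon)$, and annihilates polynomials of degree at most $d$.

The two possible valleys are $\Omega_\pm=\{x\in\Omega:|x^1\mp3|\le1\}$. For a small constant $\beta>0$, generate $(x,z)\sim Q_{g,\pm}$ as follows.

1. Draw $x$ uniformly from $\Omega$.
2. Mark it *near* with probability $(1-\beta)J_g(x)$, and *far* otherwise.
3. If it is far, draw $z$ uniformly from $[1,2]$. If it is near, put $z=g(x)+\xi$, where $\xi\sim\mu_1$ for $x\in\Omega_\pm$ and $\xi\sim\mu_0$ otherwise.

The factor $J_g$ cancels the area element. The part of $Q_{g,\pm}$ on $M_g$ therefore has density
$$F=\frac{1-\beta}{Z|\Omega|}\,(1-2\epsilon\mathbb 1_{\Omega_\pm})$$
above $\Omega$, and zero elsewhere. The remainder $\nu$ has mass at most $\beta+O(\epsilon)$, and
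$$\nu(B(y,r))\le C\beta\min(r,1)^{d+1}+C\epsilon r^d\min(1,r/w).$$
Take $\beta$ small and $w=(C'\epsilon)^{1/\gamma}$ with $C'$ large. Since $\min(1,r/w)\le(r/w)^\gamma$, condition (1) holds and $Q_{g,\pm}\in\mathcal Q$. Let $\mathbb P_\pm$ be the law of the sample, averaged over $g$.

The next lemma measures how far $g$ can be moved at one design point while staying fixed at all the others. Its proof is in Section 6.3.

**Lemma 11 (Free directions).** *Let $x_1,\dots,x_n$ be i.i.d. uniform on $\Omega$, and fix $i$. Suppose no other design point is within $t_{j_0}$ of $x_i$. From the design alone, one can choose an index $(j,p)$ and an affine function $\Theta$ with unit coefficient vector such that*
$$\varphi(x)=2^{-j/4}t_j^2\,(\chi\Theta)\big((x-p)/t_j\big)$$
*vanishes at every $x_k$ with $k\ne i$, and has at most three design points in its support. The choice can be made so that $\Delta_i=|\varphi(x_i)|$ satisfies*
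$$\Pr(\Delta_i\text{ is defined and }\Delta_i\le\eta h^2)\le C\eta^d\qquad\text{for all }\eta>0,$$
*with $C$ independent of $j_0$.*

*Proof of Theorem 10.* **Step 1: the two laws are close.** We claim that
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le C\epsilon n^3w^d.\tag{6}$$
Choose $j_0$ so large that the supposition in Lemma 11 fails with probability at most $(w/h^2)^d$.

Pass from $\mathbb P_+$ to $\mathbb P_-$ by changing the valley for one observation at a time. At step $i$, condition on the design. The only possible change is that the law of $\xi_i$ switches between $\mu_0$ and $\mu_1$. This costs at most $C\epsilon$ in total variation.

For a better bound, use Lemma 11 and decompose the coefficient vector orthogonally as $\Theta_{j,p}=\Theta^\perp+v\Theta$. Condition on all other coefficients of $g$ and on all $\xi_k$ with $k\ne i$. Reveal also $\Theta^\perp$ and the marks. Revealing information can only increase total variation.

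The other observations now carry no further information about $v$, because $\varphi(x_k)=0$. If observation $i$ is far, nothing changes. If it is near, observing it is equivalent to observing $v+\xi_i/\varphi(x_i)$.

Let $\Psi(v)$ be the joint density of $(v,\Theta^\perp,\text{marks})$, viewed as a function of $v$. It is a product of a fixed smooth compactly supported density and $n$ mark probabilities. At most three of these probabilities depend on $v$, and their derivatives are bounded. The others sum to one over their marks. Hence
$$\sum_{\text{marks}}\int\|\Psi^{(d+1)}\|_{L^1(dv)}\,d\Theta^\perp\le C.$$
Taylor's formula in $L^1$ and the matched moments give
$$\Big\|\int\Psi\big(\cdot-\xi/\varphi(x_i)\big)\,(\mu_1-\mu_0)(d\xi)\Big\|_{L^1}\le C\epsilon\,(w/\Delta_i)^{d+1}\,\|\Psi^{(d+1)}\|_{L^1}.$$
Step $i$ thus costs at most $C\epsilon\min\{1,(w/\Delta_i)^{d+1}\}$. By Lemma 11 and a dyadic sum, its expected cost is at most $C\epsilon(w/h^2)^d=C\epsilon n^2w^d$. Summing over $i$ proves (6).

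**Step 2: clustering gives a test.** For $j\in\{-1,0,1\}$, let $I_j\subset\mathbb R^d$ be the ball of radius $1/2$ about $(6j,0,\dots,0)$. Under $Q_{g,+}$, the graph over the convex hull of $I_{-1}\cup I_0$ is $(\sigma,\epsilon)$ separated from the graph over $I_1$. A separator is the graph over the boundary of $[3,L+1]\times[-2,2]^{d-1}$. The mirror statement holds under $Q_{g,-}$.

Let $Y_{(j)}$ be the first observation in $I_j\times[-h,h]$. With probability $1-o(1)$, all three exist and lie on $M_g$. Let $\mathcal E_\pm$ be the event that some cluster contains $Y_{(0)}$ and $Y_{(\mp1)}$ but not $Y_{(\pm1)}$. These two events are disjoint, because clusters are nested or disjoint.

Success under $Q_{g,\pm}$ implies $\mathcal E_\pm$, outside an event of probability $o(1)$. So for every estimator, some $Q_{g,\pm}$ gives success probability at most
$$\tfrac12\big(1+\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big)+o(1).$$
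For $n=\lfloor c\epsilon^{-(d+\gamma)/(3\gamma)}\rfloor$ with $c$ small, (6) makes this less than $2/3\le1-\delta$.

**Step 3: the term $\epsilon^{-2}$.** Take $g=0$, no clutter, and $f\propto1-2\epsilon\mathbb 1_{\Omega_\pm}$ on $\Omega$. The two sample laws have Kullback–Leibler divergence $O(n\epsilon^2)$. Pinsker's inequality and Step 2 give failure at $n=\lfloor c\epsilon^{-2}\rfloor$. ∎

When $\gamma=1$ and $D=d+1$, the clutter above has Lebesgue density at most $C(\beta+1/C')$, which can be made as small as we like. Mixing in a fixed uniform component does not increase total variation and does not affect Step 2. The lower bound therefore persists when the clutter density is known to be within any fixed factor $1+\eta$ of a constant.

## 5 A lower bound instance for RSL algorithms

**Theorem 12.** *There is $c_*>0$ with the following property. For small $\epsilon$ and*
$$n=\lfloor c_*\,\epsilon^{-2-d/\gamma}\log(1/\epsilon)\rfloor,$$
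*there is one $Q\in\mathcal Q$ on which every RSL algorithm fails with probability $1-o(1)$ as $\epsilon\to0$, uniformly in $k$ and $R(\cdot)$.*

In our instance, large balls see clutter that overfills the valley, while small balls contain too few points to see the valley.

*Proof.* Take $M=M_0$, with $F=\alpha(1-2\epsilon\mathbb 1\{|x^1|\le1\})$ on $\Omega$ and $F=0$ elsewhere. Let $\nu$ be the product of $b\epsilon\alpha\,dx$ on $\Omega\cap\{|x^1|\le4\}$ and the uniform law on $z\in[0,w]$. Here $b$ is a large constant and $\alpha$ normalizes $Q$. Condition (1) holds with $w=(Cb\epsilon)^{1/\gamma}$.

The sets $A=[2,L-\frac12]\times[-\frac12,\frac12]^{d-1}$ and $A'=-A$ are $(\sigma,\epsilon)$ separated by the boundary of $[0,L+1]\times[-2,2]^{d-1}$. Put $A^\circ=A\cap\{x^1\ge L/2\}$.

Define $r_1$ by $nr_1^d\epsilon^2=c_1\log n$. We choose $c_1$ small, then $b$ large, and then $c_*$ so small that $r_1\ge2w$. Note that $r_1\asymp\epsilon^{1/\gamma}\le n^{-1/(d+3)}$.

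The graphs $G_{r,R(r)}$ are nested. Success therefore requires one graph $G_{r,R}$ in which $A\cap\mathbf Y$ and $A'\cap\mathbf Y$ lie in two different components. In particular,
$$r\ge r^*:=\max_{Y_i\in A}r_k(Y_i).$$

We will compare the sample with a Poisson process of intensity $nQ$. By conditioning on the total count and using Stirling's formula, the probability of any event is at most $C\sqrt n$ times its Poisson probability. The factor improves to $C$ for events determined by a set of mass at most $1/2$.

**Step 1: a path across the valley.** Let $R_0=c_2(\log n/n)^{1/d}$. The set $A^\circ$ contains $cR_0^{-d}$ disjoint balls of radius $2R_0$. If $c_2$ is small, each has Poisson probability at least $n^{-1/2}$ of containing exactly one point, located within $R_0$ of its center. With probability $1-o(1)$ such a point exists, and success then requires $R\ge R_0$.

Along the segment $[-3,3]\times\{0\}^{d-1}$, lay a two-dimensional array $\Sigma$ of $d$-cubes of side $R_0/(2\sqrt d)$, with a constant number $m_1$ of rows. Any given $m_1$ cubes contain no signal point with probability at most $n^{-cm_1}$.

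If the occupied cubes do not cross $\Sigma$ lengthwise, planar duality gives a chain of $m_1$ empty cubes, each touching the next. This has probability at most $n8^{m_1}n^{-cm_1}=o(1)$ for $m_1$ large. So with probability $1-o(1)$, a path of signal points in $\Sigma$, with steps at most $R_0$, joins $A$ to $A'$.

It remains to show that $r_k(y)\le r^*$ for every signal point $y\in\Sigma$. Note that $\Sigma$ has width $O(R_0)$, which is both $o(\epsilon)$ and $o(r_1)$.

**Step 2: large balls.** With probability $1-o(1)$, some observation $Y\in A$ is within $\epsilon^{1+1/d}$ of $(L-1,0,\dots,0)$. We compare balls about $Y$ with balls about $y\in\Sigma$. Write $\bar r=\min(r,1)$.

First suppose $r_1\le r\le L-6$. The ball about $Y$ contains no clutter, and the ball about $y$ does not reach the ends of $\Omega$. Both centers are within $o(\epsilon)$ of the axis. So the volume of $\Omega$ in the first ball exceeds that in the second by at most $o(\epsilon)\bar r^d$. The ball about $y$ contains all clutter above a disc of radius $\bar r/2$, and the valley costs it at most $C\epsilon\bar r^d$. Thus
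$$Q(B(y,r))-Q(B(Y,r))\ge(cb-C)\epsilon\bar r^d,$$
with $c,C$ independent of $b$.

Let $Q_n$ be the empirical measure. By the relative Vapnik–Chervonenkis inequality [18], with probability $1-o(1)$ every ball $B\subset\mathbb R^{d+1}$ satisfies
$$|Q_n(B)-Q(B)|\le C\Big(\sqrt{Q(B)\log n/n}+\log n/n\Big).$$
For the balls above, this is at most $Cc_1^{-1/2}\epsilon\bar r^d$. Taking $b$ large gives $Q_n(B(y,r))\ge Q_n(B(Y,r))$.

The same inequality holds for $L-6\le r\le L+4+d$, where the two true masses are at least $0.9$ and at most $0.6$. For larger $r$, the ball about $y$ contains the whole sample. Therefore
$$r_k(y)\le\max(r^*,r_1)\qquad\text{for all }y\in\Sigma.\tag{7}$$

**Step 3: small balls.** For a $d$-cube $I$ of side $r_1$, let $Z_I$ be the maximum of $\min(r_1,r_k(y))$ over signal points $y\in I$, with $r_k$ computed from signal points only. Put $Z_I=0$ if there are none. This variable depends only on the signal points in the concentric cube $3I$.

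Let $\Pi$ be the law of a homogeneous Poisson process of intensity $n\alpha$, and put $p_0=r_1^d\log^2n$. Choose a quantile $r_0$ with
$$\Pi(Z_I\ge r_0)\ge p_0\ge\Pi(Z_I>r_0).$$
The set $A^\circ$ is far from the clutter and contains $cr_1^{-d}$ disjoint cubes of side $3r_1$. Hence $r^*\ge r_0$, except with probability $C\sqrt n\,e^{-c\log^2n}$.

Now cover $\Sigma$ by $C/r_1$ cubes $I$. On $3I$, the Poisson process of intensity $nF$ has a likelihood ratio $\mathcal L$ with respect to $\Pi$, and
$$\mathbb E_\Pi\mathcal L^4=\exp\Big(n\alpha\int_{3I}\big((F/\alpha)^4-4F/\alpha+3\big)\Big)\le e^{Cnr_1^d\epsilon^2}=n^{Cc_1},$$
where $C$ depends only on $d$. By Hölder's inequality and a union bound, the probability that one of these cubes has $Z_I>r_0$ is at most
$$Cr_1^{-1}p_0^{3/4}n^{Cc_1}\le Cr_1^{1/2}n^{Cc_1}\log^2n .$$
This is $o(1)$ when $c_1$ is small.

Clutter points can only decrease $r_k$. So $\min(r_1,r_k(y))\le r^*$ for every signal point $y\in\Sigma$. Together with (7), this gives $r_k(y)\le r^*$. The path of Step 1 therefore lies in $G_{r,R}$, and the algorithm fails. ∎

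## 6 Additional proofs

### 6.1 Proof of Lemma 5

(a) For large $n$, every marker has diameter at most $h$. By (1), the probability that some $m_0$ clutter points have diameter at most $h$ is at most
$$n(nKh^s)^{m_0-1}=n(Kmh^\gamma)^{m_0-1}=o(1).$$
Outside this event, marker $i$ of every plate contains a point $y_i=(x_i,z_i)\in M$.

By (G1), each $y_i-y_0$ is within $Ch^2$ of $T_{y_0}M$, and hence so is $x_i-x_0$. The vectors $(x_i-x_0)/h$ are within $1/(5d)$ of the orthonormal vectors $b_i$, so they form a uniformly well-conditioned basis of the plate's plane. That plane therefore makes an angle $O(h)$ with $T_{y_0}M$.

By (G1) and the inverse function theorem, $M$ is a graph over this plane near $y_0$, with bounded second derivative. At $x_0$ its slope is $O(h)$ and its height is $O(h^2)$. This gives (a), with $\kappa$ depending only on $d$ and $\tau$.

(b) The set of points $y$ described in (b) has a $\rho/4$-net of bounded size, drawn from the set itself. For each net point, fix $ch^{-d}$ points of $M$ that are within $\rho/2$ of it and more than $8h$ apart. Give each an orthonormal basis of its tangent plane.

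By (G1), each marker of such a frame has mass at least $\pi_0\lambda v_d(h/(10d))^d$. If $m$ is large, each frame is a plate with probability at least $1/2$. Changing one observation changes the number of these frames that are plates by at most two. By the bounded differences inequality, every net point has at least $c_0n$ of them, with probability $1-Ce^{-cn}$.

By maximality, each of these plates has a chosen center within $4h$, and these centers are distinct. This gives (b). ∎

### 6.2 Proof of Lemma 7

Since $\psi$ vanishes for $|x'|\ge h$, the integrals in (4) and (5) may be taken over $|x'|\le2h$.

*Proof of (5).* Write $x'=x+a\vartheta$ with $|\vartheta|=1$ and $a\le\ell$. The truncation in $W_1$ is inactive, and
$$(b/a)^2=|Du(x)\vartheta|^2+O(h\ell),\qquad \psi(x')=\psi(x)+O(\ell/h).$$
The average of $d\,|Du\,\vartheta|^2$ over the unit sphere is $\|Du\|_{\rm HS}^2$, and $J=1+\frac12\|Du\|_{\rm HS}^2+O(h^4)$. The total error is $O(h\ell+h^4)=O(e_n)$.

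*Proof of (4).* Write $H=H(y)$. Where $W_2\ne0$, (3) gives $|b-H|\le\kappa ha\le b/8$. Hence $a\le2t(H)$ and $W_2\le Ct(H)^{-d}$, so $\int W_2\,dx'\le C$. This also proves (4) when $H/w$ is bounded. We may therefore assume that $\eta=(w/H)^{3/4}$ is small.

Put $t=t(H)$ and $x'=x+t\xi$ with $|\xi|\le2$. By (3), $ht/H$ and $t/h$ are $O(\eta)$, so $t^2/H=O(\eta^2)$. Expanding $b=|z-u(x')|$ and $\psi(x')$, we find vectors $p_1,p_2$ of norm $O(\eta)$ with
$$\frac{t(b)}t=1+\langle p_1,\xi\rangle+O(\eta^2),\qquad \psi(x')=\psi(x)+\langle p_2,\xi\rangle+O(\eta^2).$$
The condition $b\ge w$ holds throughout.

In polar coordinates $\xi=r\vartheta$, the region $a\le t(b)$ lies between the two regions $r\le1+\langle p_1,\vartheta\rangle\pm C\eta^2$. The integral in (4) equals
$$\frac1{2v_d}\int_{a\le t(b)}\Big(\psi(x)-d\,\psi(x)\langle p_1,\xi\rangle+\langle p_2,\xi\rangle+O(\eta^2)\Big)\,d\xi .$$
Every first-order term, whether from the integrand or from the boundary, is odd in $\vartheta$ and integrates to zero. What remains is $\frac12\psi(x)+O(\eta^2)$. ∎

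### 6.3 Proof of Lemma 11

Measure horizontal distances in units of $h$, and write $x=x_i$. In these units, each other design point has density at most $1/n$. Let $y_1,y_2,y_3$ be the nearest neighbors of $x$, at distances $\rho_1\le\rho_2\le\rho_3$. Put $\bar\rho_k=\min(\rho_k,1)$.

For $k\in\{1,2\}$, let $d_k$ be the distance from $x$ to the affine hull of $y_1,\dots,y_k$. Choose the level $j$ with $t=2^{-j}\in(\bar\rho_{k+1}/2,\bar\rho_{k+1}]$, and a lattice point $p$ within $t/8$ of $x$. The corresponding cutoff equals $1$ at $x$ and is supported in $B(x,5t/8)$. Its support contains no design points other than $x,y_1,\dots,y_k$.

If $d_k>t$, take $\Theta=1$. Otherwise, in the cutoff's rescaled coordinates, take the affine function of unit slope that vanishes on the hull and equals $d_k/t$ at $x$. Its coefficient vector has norm at most $2$, and we normalize it. In both cases $\varphi$ vanishes at all other design points, and
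$$|\varphi(x)|\ge c\,h^2t^{5/4}\min(d_k,t).$$

We have $d_1=\rho_1$. Let $\vartheta$ be the angle at $x$ between $y_1$ and $y_2$. Computing the area of the triangle in two ways gives $d_2\ge\frac12\rho_1\sin\vartheta$. Taking the better of $k=1$ and $k=2$,
$$\frac{\Delta_i}{h^2}\ \ge\ c\bar\rho_1\max\big(\bar\rho_2^{5/4},\ \bar\rho_3^{5/4}\sin\vartheta\big)\ \ge\ c\,\bar\rho_1\,\bar\rho_2^{15/16}\,\bar\rho_3^{5/16}(\sin\vartheta)^{1/4}.\tag{8}$$

We may assume that $\eta$ is small. If $\rho_2\ge1$, the first bound in (8) shows that $\Delta_i\le\eta h^2$ forces $\rho_1\le C\eta$. This has probability at most $C\eta^d$.

If $\rho_2<1$, the second bound forces
$$\rho_1\le C\eta\,\rho_2^{-15/16}\,\bar\rho_3^{-5/16}(\sin\vartheta)^{-1/4}.$$
Take a union bound over ordered pairs of design points when $\rho_3\ge1$, and over ordered triples when $\rho_3<1$. Integrating first over $\rho_1$ bounds the probability by
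$$C\eta^d\int_{\mathbb S^{d-1}}(\sin\vartheta)^{-d/4}\ \cdot\int_{|y|\le1}|y|^{-15d/16}dy\ \cdot\Big(1+\int_{|y|\le1}|y|^{-5d/16}dy\Big).$$
All three integrals are finite. For the first, this uses $d/4<d-1$, which holds because $d\ge2$. ∎

## 7 Discussion

For $d\ge2$ and $0<\gamma\le1$, Theorems 4 and 10 give
$$n^*(\epsilon)\asymp\epsilon^{-2}+\epsilon^{-(d+\gamma)/(3\gamma)}.$$
Over this clutter class, the guarantee of [1] is thus exact for RSL. Spatial adaptivity improves it polynomially, but matches the known-manifold exponent only when $\gamma\ge d/5$.

By monotonicity in $\gamma$, our results also give $n^*(\epsilon)\asymp\epsilon^{-2}$ for every $\gamma>1$ when $2\le d\le5$. They do not determine the rate when $\gamma>1$ and $d\ge6$, and our clutter lower bounds do not cover curves. Those lower bounds also use the freedom to choose the clutter, so they do not apply when it is exactly uniform.

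Finally, our estimator assumes a bounded density and uses $d$, $\gamma$ and $\tau$, among other parameters. We have not addressed adaptation to these parameters or the dependence of the constants on them.
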